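# A Sharp Bandwidth Threshold for Global Existence in Mean Field Hybrid Kernel SVGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid kernel Stein variational gradient descent (h-SVGD) uses one kernel to drive particles towards a target and another to keep them apart. Its mean field equation is known to have global solutions under growth conditions on the potential $V$ of the target. We determine when these conditions can be removed, for RBF kernels in dimension $d\ge2$. Solutions are global for every smooth confining potential and every compactly supported initial measure if and only if the driving and repulsive bandwidths satisfy $h_1<2h_2$. In that range the mean potential grows at most linearly, and we find the best constant. When $h_1>2h_2$, we construct a smooth compactly supported initial density and a smooth target, arbitrarily close to the standard Gaussian in total variation, for which all the mass reaches infinity at any prescribed time. The potential obeys $|\nabla V|\le C(1+V)\log^m(e+V)$ for any chosen $m>1$, whereas $m=0$ rules out blow-up. Finite particle systems with RBF kernels never blow up.

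## 1 INTRODUCTION

Stein variational gradient descent (SVGD) approximates a density $\pi\propto e^{-V}$ by interacting particles (Liu & Wang, 2016). Their velocity is the sum of a driving term and a repulsive term, both built from one kernel. The hybrid variant, h-SVGD, allows a different kernel in each term (D'Angelo et al., 2021).

Lu et al. (2019) proved global well-posedness of the mean field SVGD equation for potentials of polynomial type. Carrillo et al. (2026) extended existence to rougher kernels. Balasubramanian et al. (2026) obtained global solutions and linearly growing moment bounds for certain unbounded kernels, using a Lyapunov function of Banerjee et al. (2025). These results concern a single kernel. Hong et al. (2026) found moment blow-up in a McKean–Vlasov model motivated by SVGD with a bilinear kernel. The kernels in our examples are bounded and analytic.

For two kernels, MacDonald et al. (2025, Proposition 3.2) proved global existence under the growth conditions of Lu et al. (2019), with an exponential bound on the mean potential. Their result places no condition on how the two kernels are related, and they suggest that the second kernel can improve the bound. We ask how far this result can be extended, and find that the answer depends on the relation between the kernels. Our contributions, all for compactly supported initial measures, are as follows.

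* If the gradient of the repulsive kernel has finite norm $\kappa$ in the Hilbert space of the driving kernel, the growth conditions can be dropped. The mean potential then increases by at most $\kappa^2t/4$. For RBF kernels this covers $h_1<2h_2$, and the constant is optimal when $d\ge2$.
* For RBF kernels with $h_1\ge2h_2$ and $d\ge2$, we construct solutions whose entire mass escapes in finite time. When $h_1>2h_2$, any initial measure can be made to do so, by adding a small smooth perturbation and altering the target in its far tail. This is our main result.
* Blow-up is impossible if $|\nabla V|\le C(1+V)$, a condition our examples miss by a logarithmic factor. With RBF kernels it is also impossible for finitely many particles.

Section 2 fixes notation and Section 3 states the results. Proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 NOTATION

Write $x=(x_1,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$, and let $e_1,\dots,e_d$ be the standard basis. Let $\mathcal P_c$ be the set of compactly supported probability measures on $\mathbb R^d$. The pushforward of $\mu$ by $\Phi$ is $\Phi_\#\mu$, and $\operatorname{Lip}$ denotes the Lipschitz constant. A *uniqueness set* is a subset of $\mathbb R^d$ on which no nonzero real-analytic function on $\mathbb R^d$ vanishes identically.

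### 2.2 REPRODUCING KERNEL HILBERT SPACES

The driving and repulsive kernels are $K_1(x-y)$ and $K_2(x-y)$, with reproducing kernel Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. We abbreviate $K=K_1$, $K_y=K(\cdot-y)$ and $\mathcal H=\mathcal H_1$, and write $\|\cdot\|$ for the norm of $\mathcal H$ or $\mathcal H^d$.

The RBF kernels are $K_i(x)=\exp(-|x|^2/(2h_i))$. For these,

$$\|f\|^2=(2\pi)^{-d}\int\frac{|\hat f(\xi)|^2}{\hat K_1(\xi)}\,d\xi,\qquad \hat K_i(\xi)=(2\pi h_i)^{d/2}e^{-h_i|\xi|^2/2}.\tag{1}$$

We use the following standard facts about this space (see Steinwart et al., 2006). Its norm controls the $C^1$ norm. Each $f\in\mathcal H$ extends to an entire function with $|f(\zeta)|\le e^{|\operatorname{Im}\zeta|^2/h_1}\|f\|$. It contains $K$ times any polynomial, so it is dense in $C^1$ of any closed ball. Gram matrices at distinct points are invertible.

### 2.3 HYBRID KERNEL STEIN VARIATIONAL GRADIENT DESCENT

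The hybrid Stein PDE is $\partial_t\rho_t+\nabla\cdot(\rho_t\,v[V,\rho_t])=0$, where

$$v[V,\mu]=-K_1*(\nabla V\,\mu)-\nabla K_2*\mu .$$

Its characteristic flow from an initial measure $\nu$ solves

$$\partial_tX_t=v[V,\rho_t]\circ X_t,\qquad \rho_t=(X_t)_\#\nu,\qquad X_0=\mathrm{id}.\tag{2}$$

When $\nu$ is an empirical measure, (2) is the continuous time h-SVGD particle system.

## 3 THEORETICAL RESULTS

### 3.1 DEFINITIONS AND ASSUMPTIONS

Put $L(s)=1+\log(1+s)$. We use the following assumptions.

**(A1)** $V$ is smooth, $V\ge0$, and $V(x)\to\infty$ as $|x|\to\infty$.

**(A2$_m$)** $|\nabla V|\le C(1+V)L(V)^m$ for some $C$.

**(B1)** $K_1\in C^2$ and $K_2\in C^4$ are even and positive definite, with bounded derivatives.

Assumptions (A1) and (B1) are those of MacDonald et al. (2025). Their growth conditions (A2) and (A3) are stronger than (A2$_0$).

Let $\nu\in\mathcal P_c$ and let $D\supseteq\operatorname{supp}\nu$ be compact. Under (A1) and (B1), equation (2) is an ODE in $C(D;\mathbb R^d)$ whose right side is bounded and Lipschitz on bounded sets. It therefore has a unique maximal solution, which is global if it stays bounded on bounded time intervals. Each $X_t$ is a diffeomorphism of $\mathbb R^d$. Define

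$$E(t)=\int V\,d\rho_t,\qquad \kappa=\|\nabla K_2\|,$$

with $\kappa=\infty$ if $\nabla K_2\notin\mathcal H^d$. For RBF kernels, (1) gives $\kappa=\infty$ when $h_1\ge2h_2$, and otherwise

$$\kappa^2=\frac{d}{2h_2-h_1}\left(\frac{h_2^2}{h_1(2h_2-h_1)}\right)^{d/2}.\tag{3}$$

### 3.2 GLOBAL EXISTENCE

The first result refines the energy argument of Lu et al. (2019).

**Proposition 3.1.** *Assume (A1) and (B1), and let $\nu\in\mathcal P_c$. The solution of (2) is global in each of the following cases.*

1. *$\kappa<\infty$. In this case $E(t)\le E(0)+\kappa^2t/4$.*
2. *$V$ satisfies (A2$_0$).*
3. *Both kernels are RBF kernels and $\nu$ has finite support.*

The first case includes all proportional kernels $K_2=cK_1$. Its bound cannot be improved uniformly in $V$, even among potentials that satisfy (A1)–(A4) of MacDonald et al. (2025).

**Proposition 3.2.** *Let $d\ge2$ and let both kernels be RBF kernels. For every $t>0$,*

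$$\sup_{V,\nu}\,\big(E(t)-E(0)\big)=\kappa^2t/4\in(0,\infty].$$

*The supremum is over $\nu\in\mathcal P_c$ and $V=|x|^2/2+W$ with $0\le W\in C_c^\infty(\mathbb R^d)$.*

### 3.3 FINITE TIME BLOW-UP

Beyond the threshold, solutions can travel to infinity at any prescribed rate.

**Proposition 3.3.** *Let $d\ge2$ and let both kernels be RBF kernels with $h_1\ge2h_2$. Fix $m>1$, $\varepsilon\in(0,1)$, $R>0$, $M\in\mathbb N$ and $T\in(0,\infty]$, together with:*

* *a potential $V_0$ satisfying (A1) and (A2$_m$);*
* *a measure $\nu_0\in\mathcal P_c$, assumed to have no $L^2$ density if $h_1=2h_2$;*
* *a smooth $\ell:[0,T)\to\mathbb R$ with $\ell(0)=0$, $\ell'>0$ and $\ell(t)\to\infty$ as $t\uparrow T$.*

*Then there is a potential $V\ge V_0$, satisfying (A1) and (A2$_m$) and equal to $V_0$ on $\{x_2\le R\}$, and a measure*

$$\nu=(1-\theta)\nu_0+\varphi\,dx\in\mathcal P_c,\qquad 0<\theta<\varepsilon,\quad 0\le\varphi\in C_c^\infty(\{x_2>R\}),\quad\|\varphi\|_{C^M}<\varepsilon,$$

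*for which the solution of (2) exists on $[0,T)$ and satisfies*

$$|X_t(x)-x-\ell(t)e_1|\le\varepsilon\qquad(0\le t<T,\ x\in\operatorname{supp}\nu).$$

If $R$ is large, the mass coming from $\nu_0$ only visits points where $V=V_0$. It is nevertheless carried to infinity.

**Corollary 3.4.** *Let $d\ge2$ and let both kernels be RBF kernels. Equation (2) has a global solution for every $V$ satisfying (A1) and every $\nu\in\mathcal P_c$ if and only if $h_1<2h_2$.*

*If $h_1>2h_2$, then for all $T,\varepsilon\in(0,\infty)$ there is a smooth positive target density $\pi\le(1+\varepsilon)\mathcal N(0,I_d)$ and a smooth compactly supported initial density such that $\operatorname{dist}(0,\operatorname{supp}\rho_t)\to\infty$ as $t\uparrow T$.*

Weak solutions do not avoid this obstruction. Consider a narrowly continuous weak solution for which $\int|\nabla V|\,d\rho_t$ is locally integrable in time. Its velocity is bounded and Lipschitz, with locally integrable constants. It is therefore transported by its flow (Ambrosio et al., 2005, Section 8.1) and coincides with the solution of (2).

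The construction uses light particles, which we call *tracers*. A tracer of mass $w$ on a ridge of $V$ of height $1/w$ contributes a driving term of order one and almost no repulsion. By shaping the ridge, we can use the tracer as a control. The constraint $V\ge V_0$ means that it cannot spend more potential energy than it has stored.

When the repulsive field lies outside $\mathcal H^d$, some combinations of tracer forces are almost invisible to the driving kernel, although the repulsion does arbitrarily much work against them. This supplies energy (Lemma A.4). Rapid oscillations then share the energy among the tracers with arbitrarily small loss (Lemma A.5). Infinitely many generations of tracers, each much lighter than the last, complete the journey.

Some ingredients come from elsewhere. Steering a mean field equation through finitely many agents appears in Fornasier et al. (2014), and oscillatory controls are a standard tool (Sussmann & Liu, 1991). Lemma A.5 ends with the classical argument that the Fock space has only constant multipliers (see Zhu, 2012).

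## 4 CONCLUSION

For RBF kernels in dimension $d\ge2$ and compactly supported data, the growth conditions in the existence theory of h-SVGD can be removed exactly when $h_1<2h_2$. Beyond this ratio, a condition such as (A2$_0$) is needed, and it cannot be weakened to (A2$_m$) for any $m>1$. Our potentials are nonconvex and are tailored to the initial measure, so we make no claim that blow-up is typical. We leave open the case $d=1$, the range $0<m\le1$, and smooth initial densities at $h_1=2h_2$.

## A PROOFS

### A.1 GLOBAL EXISTENCE

*Proof of Proposition 3.1.* Write $v=f+r$, with $f=-K_1*(\nabla V\rho_t)\in\mathcal H^d$ and $r=-\nabla K_2*\rho_t$. We have $|v|\le K(0)^{1/2}\|f\|+\|\nabla K_2\|_\infty$. It is therefore enough to bound $\int\|f\|^2dt$ on bounded time intervals. The reproducing property gives

$$E'=-\|f\|^2+\int\nabla V\cdot r\,d\rho_t .$$

*Case 1.* Translations are isometries of $\mathcal H$, so $\|r\|\le\kappa$. The last integral equals $-\langle f,r\rangle$. Hence

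$$E'\le-\|f\|^2+\kappa\|f\|\le\min\{\kappa^2/4,\ (\kappa^2-\|f\|^2)/2\}.$$

This gives the bound on $E$. Since $E\ge0$, it also gives $\int_0^t\|f\|^2\le2E(0)+\kappa^2t$.

*Case 2.* Here $E'+\|f\|^2\le C\|\nabla K_2\|_\infty(1+E)$, and Grönwall's inequality applies.

*Case 3.* We use the Turán–Nazarov inequality (Nazarov, 1993). There is an absolute constant $A\ge1$ such that, if $p(s)=\sum_{j=1}^Nc_je^{i\lambda_js}$ with real $\lambda_j$, and $J$ is a subset of positive measure of an interval $I$, then

$$\sup_I|p|\le(A|I|/|J|)^{N-1}\sup_J|p|.$$

Take $I=[0,s+2]$, and let $J$ be the subset of $[1,2]$ where $|p|^2\le2\int_1^2|p|^2$. Then $|J|\ge1/2$, so

$$|p(s)|^2\le2(2A(s+2))^{2N-2}\int_1^2|p|^2\qquad(s\ge0).$$

Apply this along each ray to $p(\xi)=\sum_{j=1}^Nc_je^{-i\xi\cdot x^j}$ and integrate in polar coordinates. This yields $\int|p|^2\hat K_2\le C_N^2\int|p|^2\hat K_1$, with $C_N$ independent of the points and coefficients. If $\nu$ has $N$ atoms, it follows that $\|K_2*(\nabla V\rho_t)\|_{\mathcal H_2^d}\le C_N\|f\|$. Since $\|r\|_{\mathcal H_2^d}\le(d/h_2)^{1/2}$, the argument of Case 1 applies with $C_N(d/h_2)^{1/2}$ in place of $\kappa$. ∎

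### A.2 CONTROLLED FLOWS

From now on $d\ge2$ and both kernels are RBF kernels. Fix a smooth potential $V$, a compact label set $D$, a probability measure $\mu$ on $D$, and a finite set $Y\subset D$ of tracers. For $\Phi\in C(D;\mathbb R^d)$ and $q\in(\mathbb R^d)^Y$, define

$$u[\Phi,q]=v[V,\Phi_\#\mu]+\sum_{y\in Y}K_{\Phi y}\,q_y,\qquad P_y[\Phi,q]=-q_y\cdot u[\Phi,q](\Phi y).$$

A control $q(t)$ generates the flow $\dot\Phi_t=u[\Phi_t,q(t)]\circ\Phi_t$. The tracer $y$ has path $\gamma_y(t)=\Phi_t(y)$, and its *energy* obeys $\dot E_y=P_y=-q_y\cdot\dot\gamma_y$.

**Lemma A.1.** *Let $\dot\Phi_t=F(t,\Phi_t)$ on $[0,t^*]$ in a Banach space. Let $F_j+F_j'$ be vector fields that are piecewise continuous in time, and bounded and Lipschitz on bounded sets. Suppose that, in a fixed tube around the curve $\Phi$, the $F_j$ have a common Lipschitz constant and $F'_j\to0$ uniformly. Suppose also that $\int_0^t(F_j-F)(s,\Phi_s)\,ds\to0$ uniformly in $t$. Then the solutions for $F_j+F_j'$ from $\Phi_0$ exist on $[0,t^*]$ for large $j$ and converge uniformly to $\Phi$.*

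*Proof.* Until the solution leaves the tube, its distance $\delta_j(t)$ from $\Phi_t$ satisfies $\delta_j(t)\le o(1)+C\int_0^t\delta_j$. Apply Grönwall's inequality. ∎

The next lemma turns a control into a potential.

**Lemma A.2.** *Let $\gamma,q:[a,b]\to\mathbb R^d$ be smooth with $\dot\gamma_1>0$, and let $\mathcal E\ge0$ satisfy $\dot{\mathcal E}=-q\cdot\dot\gamma$. Suppose $\mathcal E>0$ at $b$ and on the support of $q^\perp$. Suppose also that either $\mathcal E(a)>0$, or $\mathcal E$ and $q$ vanish near $a$. Then every neighbourhood of $\gamma([a,b])$ supports a function $0\le U\in C_c^\infty$ with $U\circ\gamma=\mathcal E$ and $\nabla U\circ\gamma=-q$. In the second case, $U$ can be taken to vanish on $\{x_1\le\gamma_1(a)\}$.*

*Proof.* Regard $\gamma^\perp,q^\perp,\mathcal E$ as functions of $x_1=\gamma_1$. Extend them smoothly a little beyond their interval, extending $q^\perp$ and $\mathcal E$ by zero on the left in the second case. Set

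$$U(x)=\psi(x_1)\,\zeta\!\left(\frac{x^\perp-\gamma^\perp(x_1)}{\delta}\right)\Big[\mathcal E(x_1)-q^\perp(x_1)\cdot\big(x^\perp-\gamma^\perp(x_1)\big)\Big].$$

Here $\psi\ge0$ is a cutoff equal to one on the interval and supported close to it, and $\zeta\ge0$ is a cutoff equal to one near the origin. For small $\delta$, the function $U$ is nonnegative and has the required support. On the curve, $U=\mathcal E$ and $(\nabla U)^\perp=-q^\perp$. Differentiating $U\circ\gamma=\mathcal E$ and using $\dot\gamma_1>0$ gives $\partial_1U=-q_1$. ∎

*Proof of Proposition 3.2.* The upper bound is Proposition 3.1. For the lower bound, take $V_0=|x|^2/2$ and $\mu=\delta_0$. Then $r=v[V_0,\delta_0]=-\nabla K_2$ points radially outwards. Let $\Psi_s$ be the flow of $r/2$.

Choose increasing finite sets $Y=-Y\subset\mathbb R^d\setminus\{0\}$ with dense union, with no two points on the same ray from the origin. Define $q(s)$ by requiring that $f_s=\sum_yK_{\Psi_sy}\,q_y(s)$ equal $-r/2$ on $\Psi_s(Y)$. By symmetry $f_s(0)=0$, so $\Psi_s$ is the controlled flow on $D=\{0\}\cup Y$. Moreover,

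$$\sum_y\dot E_y=\sum_yq_y\cdot f_s(\Psi_sy)=\|f_s\|^2 .$$

The function $-2f_s$ is the minimal norm interpolant of $r$ on $\Psi_s(Y)$, and its norm increases to $\kappa$ as $Y$ grows. Indeed, the norms are at most $\kappa$, and if they are bounded, a weak limit agrees with $r$ on a dense set. By monotone convergence, $\sum_y(E_y(t)-E_y(0))\to\kappa^2t/4$.

Fix $Y$ and choose the $E_y(0)$ so large that all energies stay positive. Apply Lemma A.2 to each path, with its ray as first axis. Summing gives $0\le U\in C_c^\infty$, vanishing near the origin, with $U\circ\gamma_y=E_y$ and $\nabla U\circ\gamma_y=-q_y$. Set

$$V=V_0+U/w,\qquad\nu=(1-w|Y|)\delta_0+w\sum_y\delta_y.$$

By Lemma A.1, the flow (2) converges to $\Psi$ on $D$ as $w\to0$. Hence $E(t)-E(0)\to\sum_y(E_y(t)-E_y(0))$. ∎

### A.3 PLACING THE TRACERS, AND GAINING AND SHARING ENERGY

**Lemma A.3.** *There is a bounded countable set $S\subset\mathbb R^d$ and a number $\beta\in(0,1/10]$ with the following property. If $\Sigma=x_*+\varrho S$ with $\varrho>0$, and $\Phi:\Sigma\to\mathbb R^d$ has $\operatorname{Lip}(\Phi-\mathrm{id})\le\beta$, then:*

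1. *$\Phi(\Sigma)$ is a uniqueness set;*
2. *for distinct $y,y'\in\Sigma$, the vector $\zeta=\Phi y-\Phi y'$ satisfies $|\zeta^\perp|>\beta|\zeta_1|$.*

*Proof.* Put $b_0=0$, $b_1=e_1-e_2$ and $b_j=e_j$ for $2\le j\le d$. Let $S$ consist of all finite sums $\sum_{i=1}^n10^{-i}b_{j_i}$. Choose $\beta\le1/10$ so small that any vectors $b'_1,\dots,b'_d$ with $|b_j'-b_j|\le\beta|b_j|$ form a basis.

Let a smooth $f$ vanish on $\Phi(\Sigma)$, and let $y\in\Sigma$. For large $i$ we have $y+\varrho10^{-i}b_j\in\Sigma$. The corresponding difference quotients of $\Phi$ have a subsequential limit $b_j'$ as above, and $\nabla f(\Phi y)\cdot b_j'=0$. So $\nabla f$ vanishes on $\Phi(\Sigma)$. By induction, so do all derivatives of $f$. This proves the first claim.

If two expansions first differ at digit $i$, their difference is $10^{-i}(b_j-b_{j'}+c)$ with $|c|\le\sqrt5/9<1/4$. Since $|(b_j-b_{j'})^\perp|\ge1$ and $|b_j-b_{j'}|\le\sqrt5$, we obtain $|(y-y')^\perp|\ge0.3|y-y'|$. Therefore $|\zeta^\perp|\ge0.2|y-y'|$, while $\beta|\zeta_1|\le0.11|y-y'|$. ∎

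The bandwidth condition enters the construction only through the next lemma.

**Lemma A.4.** *Let $h_1\ge2h_2$ and $\mu\in\mathcal P_c$, where $\mu$ has no $L^2$ density if $h_1=2h_2$. Let $V$ be smooth, $\Gamma$ a uniqueness set, $B'$ a closed ball, $a\in\mathbb R^d$ and $\eta>0$. There is a finitely supported $q:\Gamma\to\mathbb R^d$ such that $u=v[V,\mu]+\sum_yK_yq_y$ satisfies*

$$\|u-a\|_{C^1(B')}<\eta,\qquad\sum_yq_y\cdot u(y)<0 .$$

*Proof.* Elements of $\mathcal H$ are analytic, so the $K_y$ with $y\in\Gamma$ span a dense subspace of $\mathcal H$. Their span is therefore dense in $C^1(B')$, and we can choose $q$ satisfying the first inequality.

We claim that the second component $u_2$ is not in $\mathcal H$. Otherwise $\partial_2K_2*\mu\in\mathcal H$, and (1) gives

$$\int|\xi_2\hat\mu(\xi)|^2e^{(h_1/2-h_2)|\xi|^2}d\xi<\infty .$$

If $h_1>2h_2$, then $\partial_2\mu$ is analytic and compactly supported, hence zero. This is impossible for $\mu\in\mathcal P_c$. If $h_1=2h_2$, then $\partial_2\mu\in L^2$. Poincaré's inequality in the variable $x_2$, applied to mollifications of $\mu$, then gives $\mu\in L^2$. This proves the claim.

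For finitely supported $z:\Gamma\to\mathbb R$, put $f_z=\sum_yz_yK_y$. No bound $|\sum_yz_yu_2(y)|\le C\|f_z\|$ can hold for all $z$. If it did, Riesz's theorem would give an element of $\mathcal H$ equal to $u_2$ on $\Gamma$, and hence everywhere, because $u_2$ is analytic.

We can thus make $\|f_z\|$ arbitrarily small and $\sum_yz_yu_2(y)$ arbitrarily negative. Replacing $q$ by $q+ze_2$ preserves the first inequality. It changes $\sum_yq_y\cdot u(y)$ by

$$\sum_yz_yu_2(y)+\sum_yq_{y,2}f_z(y)+\|f_z\|^2,$$

which can be made as negative as required. ∎

For a Gram matrix $G=(K(y-y'))$, a rapid oscillation of the controls along a vector $z$ costs tracer $y$ the average power $z_y(Gz)_y$. These costs have a positive sum, but some of them can be negative.

**Lemma A.5.** *Let $\Gamma$ be a countable uniqueness set. Let $P:\Gamma\to\mathbb R$ vanish outside a finite set $Y_0$ and have positive sum. Then there is a finite set $Y$ with $Y_0\subseteq Y\subset\Gamma$, and finitely many $z^j\in\mathbb R^Y$, such that*

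$$P_y>\sum_jz_y^j(Gz^j)_y\qquad\text{for all }y\in Y .$$

*Proof.* Suppose not, and fix a finite $Y\supseteq Y_0$. The possible right sides form a convex cone disjoint from the open convex set $\{a:a_y<P_y\text{ for all }y\}$. Separation gives a nonzero $\lambda\ge0$ with $\sum_y\lambda_yP_y\le0$ and $\sum_y\lambda_yz_y(Gz)_y\ge0$ for all $z$. Thus

$$(\lambda_y+\lambda_{y'})K(y-y')\quad\text{is positive semidefinite.}\tag{4}$$

The $2\times2$ minors show that all $\lambda_y$ are positive and that $\lambda_y/\lambda_{y'}\le4/K(y-y')^2$. Normalise $\lambda$ at one point of $Y_0$ and let $Y$ increase to $\Gamma$. A diagonal subsequence gives $\lambda:\Gamma\to(0,\infty)$ satisfying (4) and $\sum_y\lambda_yP_y\le0$.

Put $b=(\lambda-1)/(\lambda+1)$. Since

$$1-b_yb_{y'}=\frac{2(\lambda_y+\lambda_{y'})}{(1+\lambda_y)(1+\lambda_{y'})},$$

the kernel $(1-b_yb_{y'})K(y-y')$ is positive semidefinite. So $K_y\mapsto b_yK_y$ extends to a contraction of $\mathcal H$. Its adjoint $\mathcal M$ satisfies $\mathcal Mf=bf$ on $\Gamma$.

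The function $\tilde b=(\mathcal MK)/K$ is entire. The identity $\mathcal M^nK=\tilde b^nK$ holds on $\Gamma$, and hence on $\mathbb C^d$. Since $\|\mathcal M^nK\|\le1$, the sequence $\tilde b(\zeta)^n$ is bounded for each $\zeta\in\mathbb C^d$. Thus $|\tilde b|\le1$, and $\tilde b$ is constant by Liouville's theorem. So $\lambda$ is constant and $\sum_yP_y\le0$, a contradiction. ∎

### A.4 PROOF OF PROPOSITION 3.3

**Constants.** Choose $c_0\ge R+2$ with $\operatorname{supp}\nu_0\subset(-c_0,c_0)^d$. Put

$$B=[-c_0-2,c_0+2]^d,\quad g_n=2^{-n-2}\varepsilon,\quad c_{n+1}=c_n+g_n,\quad\varepsilon_n=\varepsilon/2+c_n-c_0<\varepsilon .$$

Choose $p>0$ and $m'$ with $1+1/p<m'<m$. Since $V_0$ and $\ell$ tend to infinity, there are times $0=t_0<t_1<\cdots\uparrow T$ with

$$L(V_0)^{m-1-1/p}\ge20p/g_n\quad\text{on }\{x_1\ge\ell(t_n)\},\qquad n\ge1.\tag{5}$$

Define the half-strips

$$\Omega_n=\{x_1\ge\ell(t_n)+c_n+g_n/8,\ |x_2-c_n-g_n/2|\le3g_n/8\},$$

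$$\Omega_n'=\{x_1>\ell(t_n)+c_n+g_n/4,\ |x_2-c_n-g_n/2|<g_n/4\}.$$

The $\Omega_n$ are disjoint, locally finite and contained in $\{x_2>R\}$.

Call $(V_n,\nu_n)$ *$n$-admissible* if $\nu_n$ is supported in $B$ and dominates a positive multiple of $\nu_0$, and its flow exists on $[0,t_n]$ and satisfies:

* **(a)** $|X_t(x)-x-\ell(t)e_1|<\varepsilon_n$ on $[0,t_n]\times B$;
* **(b)** $X_{t_n}(\operatorname{supp}\nu_n)\subset\ell(t_n)e_1+(-c_n,c_n)^d$;
* **(c)** if $n\ge1$, then $(\partial_tX)_1>0$ on $[0,t_n]\times B$, and $|(\partial_tX)^\perp|<\beta(\partial_tX)_1$ on $\{t_n\}\times B$.

The pair $(V_0,\nu_0)$ is $0$-admissible. Given an $n$-admissible pair, Steps 1–5 construct an $(n+1)$-admissible one. Write $g=g_n$.

**Step 1: placing the tracers.** Label points by their position at time $t_n$. That is, put $D=X_{t_n}(B)$ and $\mu=(X_{t_n})_\#\nu_n$, and consider controlled flows for $(V_n,\mu)$ starting from $\Phi_0=X_{t_n}^{-1}$. The zero control gives $\Phi_{t_n}=\mathrm{id}$.

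Let $x_*=\ell(t_n)e_1+(c_n+g/2)(e_1+e_2)$. By (a), the map $x\mapsto x+x_*-X_{t_n}(x)$ sends the closed $\varepsilon$-ball around $x_*-\ell(t_n)e_1$ into itself. By Brouwer's theorem this ball contains $X_{t_n}^{-1}(x_*)$. For small $\varrho$, the set $\Sigma=x_*+\varrho S$ therefore lies within $g/10$ of $x_*$ and satisfies

$$X_{t_n}^{-1}(\overline\Sigma)\subset\operatorname{int}B\cap\{x_2>R+1\}.$$

If $n\ge1$, use (c) to choose a small $\sigma\in(0,t_n)$, and put $a=t_n-\sigma/2$. After decreasing $\varrho$, the uncontrolled flow satisfies

$$|\dot\Phi_t^\perp|<\beta(\dot\Phi_t)_1,\quad\operatorname{Lip}(\Phi_t-\mathrm{id})<\beta,\quad\Phi_t(\overline\Sigma)\subset\Omega_n'\qquad(t_n-\sigma\le t\le t_n),\tag{6}$$

$$\min_{\overline\Sigma}(\Phi_a)_1>\max_{\overline\Sigma}(\Phi_{t_n-\sigma})_1.\tag{7}$$

If $n=0$, put $a=0$.

**Step 2: a feedback law.** Let $\mathcal C$ be the set of $(t,\Phi)\in[t_n,t_{n+1}]\times C(D;\mathbb R^d)$ with

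$$\operatorname{Lip}(\Phi-\mathrm{id})\le\beta,\qquad\|\Phi-\mathrm{id}-(\ell(t)-\ell(t_n))e_1\|_\infty\le g/10 .$$

It is compact by the Arzelà–Ascoli theorem. Let $B'$ be a closed ball containing the unit neighbourhoods of all these sets $\Phi(D)$. With $\Delta=t_{n+1}-t_n$, choose $\eta>0$ such that

$$\eta<\tfrac\beta4\min_{[t_n,t_{n+1}]}\ell',\qquad\eta\Delta<g/20,\qquad e^{\eta\Delta}-1<\beta/4.\tag{8}$$

Fix $(t,\Phi)\in\mathcal C$. The set $\Phi(\Sigma)$ is a uniqueness set by Lemma A.3. The map $\Phi\circ X_{t_n}$ is bi-Lipschitz on $B$, so $\Phi_\#\mu$ has no $L^2$ density if $\nu_0$ has none. Lemma A.4 gives a finitely supported $q$ on $\Sigma$ with

$$\|u[\Phi,q]-\ell'(t)e_1\|_{C^1(B')}<\eta,\qquad\sum_yP_y[\Phi,q]>0.\tag{9}$$

These conditions are open in $(t,\Phi)$. They are also convex in $q$, because $\sum_yP_y$ is a linear function of $q$ minus $\|\sum_yK_{\Phi y}q_y\|^2$. A finite partition of unity therefore gives a locally Lipschitz feedback $Q(t,\Phi)$ that satisfies (9) on a neighbourhood of $\mathcal C$. It is supported on one finite set $Y_0\subset\Sigma$.

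Next, at each point of $\mathcal C$, apply Lemma A.5 on $\Phi(\Sigma)$ to the numbers $P_y[\Phi,Q(t,\Phi)]$. The strict inequalities persist nearby. Outside the finite set given by the lemma, both sides vanish identically. A second partition of unity gives a finite set $Y$ with $Y_0\subseteq Y\subset\Sigma$, vectors $z^1,\dots,z^J\in\mathbb R^Y$ and continuous functions $\alpha_j\ge0$ on $\mathcal C$ such that

$$P_y[\Phi,Q(t,\Phi)]\ge\sum_j\alpha_j(t,\Phi)\,z_y^j\sum_{y'\in Y}K(\Phi y-\Phi y')z^j_{y'}\qquad(y\in Y).\tag{10}$$

**Step 3: a reference flow with disjoint paths.** We first give each tracer some energy. If $n=0$, set $E_y(0)=1$.

If $n\ge1$, set $E_y(0)=0$ and use the controls $q_y=-\psi_0(t)e_1$ on $[0,t_n]$. Here $\psi_0\ge0$ is a small nonzero smooth bump supported in $(a,t_n)$. As its height tends to zero, the flow converges by Lemma A.1. The velocity fields, and hence the flows, then converge in $C^1$ in space. So we may assume that the inequalities in (a), (c), (6) and (7) persist, and that $\Phi_{t_n}-\mathrm{id}$ has supremum norm below $g/20$ and Lipschitz constant below $\beta/2$. Since $\dot E_y=\psi_0(\dot\gamma_y)_1$, we have $E_y\ge0$ and $E_y(t_n)>0$.

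From time $t_n$, use the feedback $Q$. As long as the solution is in the domain of $Q$, (8) and (9) keep $(t,\Phi_t)$ in $\mathcal C$. It therefore exists up to $t_{n+1}$. Its velocity satisfies $|\dot\Phi_t^\perp|<\beta(\dot\Phi_t)_1$ on $[t_n,t_{n+1}]$.

This flow has three properties.

* **(i)** The flow $\Phi_t\circ X_{t_n}$ satisfies (a)–(c) at stage $n+1$, with the points $X_{t_n}^{-1}(Y)$ added to the support.
* **(ii)** The set $\Phi_t(\operatorname{supp}\mu)$ stays a positive distance from $\Omega_n$ for $0\le t\le t_{n+1}$.
* **(iii)** The arc $\gamma_y([a,t_{n+1}])$ lies in $\Omega_n'$ and does not meet $\gamma_{y'}([0,t_{n+1}])$ for $y'\ne y$.

Property (i) and the inclusion in (iii) follow from the definition of $\mathcal C$, the velocity bound and (6). For (ii), use (b). Up to time $t_n$, the first coordinate is increasing and so stays below $\ell(t_n)+c_n+g/10$. Afterwards, the second coordinate stays below $c_n+g/10$.

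To finish (iii), suppose $\gamma_y(t)=\gamma_{y'}(s)$ with $t\ge a$. If $n\ge1$, monotonicity and (7) force $s>t_n-\sigma$. The velocity bound then shows that

$$\zeta=\gamma_y(t)-\gamma_{y'}(t)=\gamma_{y'}(s)-\gamma_{y'}(t)$$

satisfies $|\zeta^\perp|\le\beta|\zeta_1|$. This contradicts Lemma A.3 applied to $\Phi_t$.

**Step 4: keeping every energy positive.** Evaluate $Q$ and $\alpha_j$ along the reference flow, so that they become continuous functions of time. On $[t_n,t_{n+1}]$, replace the control by

$$q_y^\omega(t)=Q_y(t)+e_2\sum_{j=1}^J\sqrt{2\alpha_j(t)}\,z_y^j\sin\big(j\omega(t-t_{n+1})\big).$$

As $\omega\to\infty$, the flow converges uniformly to the reference flow, by the Riemann–Lebesgue lemma and Lemma A.1. The first component of the velocity converges uniformly, because the oscillation acts along $e_2$. The whole velocity converges at time $t_{n+1}$, where the oscillation vanishes. So (i)–(iii) persist for large $\omega$.

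In $\int_{t_n}^tP_y$, the terms linear in a sine and the products of distinct sines tend to zero. Each squared sine averages to $1/2$. Hence $E_y(t)-E_y(t_n)$ converges, uniformly in $t$, to the time integral of the left side of (10) minus the right side. This limit is nonnegative. Fix $\omega$ so large that all $E_y$ are positive on $[t_n,t_{n+1}]$.

Now approximate $q^\omega$ uniformly by a smooth control $\hat q$. If $n\ge1$, also multiply $\hat q$ by a smooth factor $\psi(t)\in[0,1]$ that vanishes near $t_n$ and equals one after a very short time. These changes are bounded and small in $L^1$, so the flow and energies change arbitrarily little. During the short transition,

$$u[\Phi_t,\psi\hat q]=(1-\psi)\,u[\Phi_t,0]+\psi\,u[\Phi_t,\hat q].$$

Both fields on the right have positive first component on $\Phi_t(D)$, by continuity from time $t_n$.

We now have a smooth control $q$ on $[0,t_{n+1}]$ whose flow is smooth in time and satisfies (i)–(iii). Every $E_y$ is nonnegative, and is positive on $[t_n,t_{n+1}]$, which contains the support of $q_y^\perp$.

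**Step 5: replacing the control by a potential.** By (iii), we can apply Lemma A.2 to each arc $\gamma_y([a,t_{n+1}])$ in a neighbourhood that avoids the other paths. Summing gives $0\le U\in C_c^\infty(\Omega_n')$ with

$$\nabla U(\gamma_y(t))=-q_y(t)\qquad(y\in Y,\ 0\le t\le t_{n+1}).$$

Return to the original labels, writing $Z_t=\Phi_t\circ X_{t_n}$. This flow on $B$ has velocity field

$$v[V_n,Z_\#\nu_n]-K*(\nabla U\,Z_\#\varphi_n),\tag{11}$$

where $\varphi_n$ is, for the moment, the sum of unit Dirac masses at the points $X_{t_n}^{-1}(y)$.

Replace each Dirac mass by a smooth probability density concentrated near it, supported in $B\cap\{x_2\ge R+1\}$. By Lemma A.1, the flow of (11) and its time derivative change arbitrarily little. Fix such a smooth $\varphi_n$, for which (i) and (ii) persist with $\operatorname{supp}\varphi_n$ as the added support.

To obtain the gradient bound, we place $U/w$ on a high plateau. Let $\chi$ be smooth and supported in $\Omega_n$, with $0\le\chi\le1$, $\chi=1$ on $\Omega_n'$ and $|\nabla\chi|\le20/g$. For small $\tau>0$, set

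$$H=(1+\tau-\chi)^{-p}-(1+\tau)^{-p},\qquad\Pi=e^H-1,\qquad\Lambda=\max H,\qquad w=e^{-\Lambda}(1+\Lambda)^{-m'}.$$

Then $L(\Pi)=1+H\ge(1+\tau-\chi)^{-p}$, so

$$|\nabla\Pi|\le(20p/g)(1+\Pi)L(\Pi)^{1+1/p}.$$

As $\tau\to0$, we have $\Lambda\to\infty$, $w\to0$ and $w\|\nabla\Pi\|_\infty\to0$. On $\operatorname{supp}U$, we have $H=\Lambda$ and $\nabla\Pi=0$. There, for small $\tau$,

$$|\nabla U|/w=|\nabla U|(1+\Pi)L(\Pi)^{m'}\le(1+\Pi)L(\Pi)^m.$$

Thus $W_n=\Pi+U/w\ge0$ is supported in $\Omega_n$ and satisfies

$$|\nabla W_n|\le(1+W_n)\max\{(20p/g)L(W_n)^{1+1/p},\ L(W_n)^m\}.\tag{12}$$

Put $V_{n+1}=V_n+W_n$ and $\nu_{n+1}=(1-w|Y|)\nu_n+w\varphi_n$. By (ii), the mass of $\nu_n$ avoids $\Omega_n$ throughout a fixed tube around the flow of (11). In that tube, the true h-SVGD velocity is

$$v[V_{n+1},Z_\#\nu_{n+1}]=(1-w|Y|)\,v[V_n,Z_\#\nu_n]+w\,v[V_n+\Pi,Z_\#\varphi_n]-K*(\nabla U\,Z_\#\varphi_n).$$

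This converges uniformly to (11) as $\tau\to0$. By Lemma A.1 and (i), the new pair is $(n+1)$-admissible for small $\tau$. We also take $\tau$ so small that

$$w|Y|\le2^{-n-2}\varepsilon,\qquad w\|\varphi_n\|_{C^{M+n}}\le2^{-n-2}\varepsilon.\tag{13}$$

**Step 6: passing to the limit.** The sum $V=V_0+\sum_nW_n$ is locally finite. So $V$ satisfies (A1), dominates $V_0$, and equals $V_0$ on $\{x_2\le R\}$. For $n\ge1$, (5) and (12) give $|\nabla W_n|\le(1+V)L(V)^m$. For $n=0$ the same holds up to a constant. The supports are disjoint, so $V$ satisfies (A2$_m$).

By (13), $\nu_n$ converges in total variation to a measure $\nu=(1-\theta)\nu_0+\varphi\,dx$ of the stated form. The series for $\varphi$ converges in every $C^k$ and is supported in $B\cap\{x_2\ge R+1\}$.

Fix $t^*<T$. For large $n$, property (a) confines the flow of $(V_n,\nu_n)$ on $[0,t^*]\times B$ to a fixed open ball, on which $V_n=V$. By Grönwall's inequality, two of these flows differ by at most a constant times the total variation distance between their initial measures. They therefore converge uniformly to a solution of (2) for $(V,\nu)$. The required estimate follows from (a). ∎

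*Proof of Corollary 3.4.* If $h_1<2h_2$, apply (3) and Proposition 3.1. If $h_1\ge2h_2$, apply Proposition 3.3 with $V_0=|x|^2/2$, $\nu_0=\delta_0$, $T<\infty$ and $\ell(t)=t/(T-t)$. When $h_1>2h_2$, we may instead take $\nu_0$ to have a smooth density. Since $V\ge V_0$, with equality on $\{x_2\le R\}$,

$$\pi\le\frac{e^{-V_0}}{\int_{x_2\le R}e^{-V_0}}\le(1+\varepsilon)\,\mathcal N(0,I_d)$$

for large $R$. ∎
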